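# On the limit point of feasibility based bounds tightening: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

FBBT (Feasibility-Based Bounds Tightening) shrinks variable ranges by propagating them through the constraints, and it may run forever. Belotti, Cafieri, Lee and Liberti showed that, for rational linear constraints on continuous variables, a nonempty bounded limit point can be found in polynomial time by solving one linear program. We give a short proof that uses no lattice theory and no fixed-point theorem. Upward and downward propagation are written as a single rule, after which one induction and one passage to the limit suffice. The argument covers every order of propagation that uses each rule infinitely often. It also shows that the linear program is infeasible when the limit is empty and, after a preprocessing step, it handles unbounded limits.

**Keywords:** global optimization, range reduction, bounds propagation, linear programming.

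## 1 Introduction

Branch-and-Bound solvers keep a range for every variable and try to narrow these ranges at each node. FBBT does so by solving a constraint for one variable, evaluating the result in interval arithmetic, and intersecting it with that variable's range. Even with linear constraints, repeating this step can produce an infinite sequence of ever smaller boxes.

The main theorem of Belotti, Cafieri, Lee and Liberti [3, Thm. 4.1] concerns linear constraints on continuous variables. It says that if the limit of this sequence is not empty, then it is given in polynomial time by an explicit LP (Linear Program), called FBBT-LP. Two assumptions are implicit: the data are rational, and the limit is bounded. The second is necessary (Example 4.2).

We prove the theorem by comparing the iterates directly with the feasible solutions of the LP. No FBBT step can cut into a feasible solution, and the limit of the iterates is itself feasible. The limit is therefore optimal. The only outside result we use is the polynomial solvability of LP.

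### 1.1 Literature review

Interval propagation has a long history in artificial intelligence [8] and in integer programming presolve [12]. See [11] for a survey.

#### 1.1.1 Earlier proofs

The theorem first appeared in [2]. The proof in [3] proceeds in four stages:

1. The upward and downward passes are composed into a monotone deflationary operator on a lattice.
2. A convergence theorem identifies the limit with the greatest fixed point of that operator.
3. Tarski's theorem relaxes the fixed-point equation to an inclusion.
4. This inclusion is split into upward and downward parts, which are expanded by the signs of the coefficients.

The second stage also needs continuity, a hypothesis missing from the version quoted in [3, Thm. 3.1].¹

The shortest related argument we know is due to Bordeaux, Katsirelos, Narodytska and Vardi [4, Sect. 3.4.1], who found it independently of [2]. For bounded ranges, they observe that the common fixed points of the real linear propagators are the solutions of a linear system. Hence an LP decides whether a nonempty fixed point exists. They do not address the limit of a nonterminating iteration, and their system has no intervals for the rows. To derive the theorem from their observation, one must still prove convergence to the greatest fixed point and relate the two LPs.

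#### 1.1.2 Origin of the ideas

The LP and the theorem belong to [2, 3]. Our induction and our passage to the limit are the two steps in the textbook proof of Kleene's fixed-point theorem [7, Ch. 8]. Allowing any fair order of updates is the idea of chaotic iteration [1, 6]. Finding the extreme element of a polyhedron by LP is classical [5], and the same device is used in program analysis (see [10]). Our treatment of infinite bounds rests on an observation of Sofranac, Gleixner and Pokutta [13, Sect. 3.1]: whether a bound becomes finite does not depend on the values of the finite bounds.

Our contribution is the shorter route. We treat row activities as ordinary variables and run the two steps on the constraints of the LP themselves. There is then no composite operator to build or split, no fixed point whose existence must be established, and only one kind of constraint to check.

### 1.2 Contents

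Sect. 2 describes FBBT on linear constraints. Sect. 3 defines FBBT-LP and proves the theorem. Sect. 4, which the proof does not need, deals with empty limits, unbounded limits and a smaller LP. Sect. 5 concludes.

## 2 The FBBT algorithm

A *box* is a Cartesian product of closed real intervals, possibly unbounded. We write $X=[x^L,x^U]$, with components $X_j=[x_j^L,x_j^U]$. The constraints are

$$Az\in B^0,\qquad z\in Z^0. \tag{1}$$

Here $A=(a_{ij})$ is a rational $q\times p$ matrix, which as usual has no zero row. The boxes $B^0$ and $Z^0$ are nonempty, with rational or infinite endpoints.

### 2.1 Interval arithmetic

For a vector $c$ and a nonempty box $X$, let $c\cdot X=\{c\cdot x\mid x\in X\}=\sum_k c_kX_k$. This is the interval

$$c\cdot X=\Big[\ \sum_{c_k>0}c_kx_k^L+\sum_{c_k<0}c_kx_k^U\ ,\ \ \sum_{c_k>0}c_kx_k^U+\sum_{c_k<0}c_kx_k^L\ \Big]. \tag{2}$$

An infinite term can only be $-\infty$ in the lower endpoint and $+\infty$ in the upper one. Thus both endpoints are well defined, and they depend continuously on the endpoints of $X$.

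### 2.2 Propagation operators

FBBT keeps an interval $Z_j$ for each variable and an interval $B_i$ for each row. Its updates are [3, Example 3.2]:

$$\mathsf{up}:\quad B_i\leftarrow B_i\cap\sum_{j}a_{ij}Z_j,$$

$$\mathsf{down}:\quad Z_j\leftarrow Z_j\cap\frac1{a_{ij}}\Big(B_i-\sum_{k\ne j}a_{ik}Z_k\Big)\qquad(a_{ij}\neq0).$$

These are the same operation. Introduce variables $b=Az$, and put $x=(z,b)$ and $X=Z\times B$. Solving an equation of $b=Az$ for one of the variables occurring in it gives an equation $x_j=c\cdot x$. We call the pair $(j,c)$ a *rule*, and denote the set of all rules by $\mathscr R$. Each update above reads

$$X_j\leftarrow X_j\cap c\cdot X,\qquad (j,c)\in\mathscr R. \tag{3}$$

### 2.3 Iterating the rules

Start from $X^0=Z^0\times B^0$. Obtain $X^{t+1}$ by applying (3) for one or more rules, evaluating $c\cdot X$ at $X^t$. We require only that every rule be used at infinitely many steps. The iteration of [3] alternates between all the $\mathsf{up}$ rules and all the $\mathsf{down}$ rules; a row-by-row sweep is allowed too. Resetting $B$ to $B^0$ before an $\mathsf{up}$ phase changes nothing, since $Z$ only shrinks.

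If an interval becomes empty, FBBT stops, and all later boxes and the limit are taken to be empty. The boxes $X^t$ are nested, and the *limit point* of FBBT is

$$X^*=Z^*\times B^*=\bigcap_{t\ge0}X^t .$$

It is empty exactly when $Z^*$ is.² When it is not empty, the endpoints of $X^t$ converge monotonically to those of $X^*$.

## 3 The FBBT limit point as an LP

Call a box $X$, bounded or not, *stable* if

$$\varnothing\ne X\subseteq X^0\qquad\text{and}\qquad X_j\subseteq c\cdot X\quad\text{for all }(j,c)\in\mathscr R. \tag{4}$$

The interval program (30) of [3] maximizes the width sum of $Z$ subject to (4). By (2), it is the following LP in the real variables $x^L=(z^L,b^L)$ and $x^U=(z^U,b^U)$:

$$\max\ \sum_{j\le p}(z_j^U-z_j^L) \tag{5}$$

$$x^{0L}\le x^L\le x^U\le x^{0U} \tag{6}$$

$$\forall (j,c)\in\mathscr R\qquad x_j^L\ \ge\ \sum_{c_k>0}c_kx_k^L+\sum_{c_k<0}c_kx_k^U \tag{7}$$

$$\forall (j,c)\in\mathscr R\qquad x_j^U\ \le\ \sum_{c_k>0}c_kx_k^U+\sum_{c_k<0}c_kx_k^L. \tag{8}$$

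This is FBBT-LP,³ and its feasible solutions are the bounded stable boxes. There is one rule for each row and one for each nonzero of $A$. The nonzero coefficients of a rule are, up to sign, entries of $A$, their reciprocals or their ratios. So FBBT-LP has polynomial encoding length. We recall that a rational LP can be solved exactly, or shown to be infeasible or unbounded, in time polynomial in its encoding length [9].

**3.1 Theorem**

*The limit point $X^*$ contains every stable box, and is itself stable unless it is empty. If $Z^*$ is nonempty and bounded, then FBBT-LP has an optimal solution and every optimal solution has $Z=Z^*$. In that case FBBT-LP yields $Z^*$ in polynomial time.*

*Proof.* Let $X$ be stable, so that $X\subseteq X^0$. If $X\subseteq X^t$, then

$$X_j\subseteq c\cdot X\subseteq c\cdot X^t$$

for every rule $(j,c)$, and hence $X\subseteq X^{t+1}$. By induction, $X\subseteq X^*$.

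Now let $X^*$ be nonempty and fix a rule $(j,c)$. At each of the infinitely many steps $t$ that use it,

$$X^*_j\subseteq X_j^{t+1}\subseteq c\cdot X^t .$$

By (2), the endpoints of $c\cdot X^t$ tend to those of $c\cdot X^*$. Hence $X_j^*\subseteq c\cdot X^*$, and $X^*$ is stable.

If $Z^*$ is also bounded, then so is each $B_i^*\subseteq\sum_j a_{ij}Z_j^*$, and $X^*$ is feasible in FBBT-LP. Every feasible solution has $Z\subseteq Z^*$, so its width sum is strictly smaller unless $Z=Z^*$. The time bound is that of linear programming. □

The initial box need not be bounded in this proof. Since stability does not refer to the order of the updates, the theorem also shows that the limit is the same for every order.

## 4 Further consequences

### 4.1 Infeasibility

Sect. 4.1 of [3] leaves open whether an empty limit makes FBBT-LP infeasible, and reports one experiment where this failed. In exact arithmetic it cannot fail. For bounded ranges and the formulation without row intervals, this is implicit in [4].

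**4.1 Corollary**

*If the limit point is empty, then FBBT-LP is infeasible. If $Z^0$ is bounded, the converse also holds.*

*Proof.* A feasible solution is a nonempty box contained in $X^*$. Conversely, if $Z^0$ is bounded then so is $Z^*$, and a nonempty $X^*$ is feasible by Thm. 3.1. □

### 4.2 Unbounded limit points

**4.2 Example (Boundedness is needed)**

Take $z_1-2z_2=0$ and $z_2-2z_1=0$, with $Z^0=\mathbb R^2$. No update changes any interval, so $Z^*=\mathbb R^2$. A stable box satisfies $Z_1\subseteq\frac12Z_2\subseteq\frac14Z_1$, so the only bounded stable box is the origin. Thus FBBT-LP has an optimal solution, but that solution is not the limit point. □

The remedy is to find in advance which endpoints stay infinite. In each inequality (7) or (8), call the variable on the left its *head* and the variables on the right its *tail*. Mark the endpoints that are finite in $X^0$. Then, as long as some inequality has an unmarked head and a fully marked tail, mark its head. This ends after at most $2(p+q)$ markings.

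The *reduced LP* is obtained from FBBT-LP by removing the unmarked variables from the objective and deleting every inequality that contains one of them. In its solutions, we read an unmarked lower endpoint as $-\infty$ and an unmarked upper endpoint as $+\infty$.

**4.3 Proposition**

*If the limit point is empty, the reduced LP is infeasible. Otherwise it has an optimal solution, and every optimal solution has $Z=Z^*$. Hence $Z^*$ can be computed in polynomial time for every rational system (1).*

*Proof.* With this reading, all deleted inequalities hold automatically. For (6), this is because an unmarked endpoint is infinite in $X^0$. For (7) and (8), a deleted inequality has an unmarked endpoint in its tail, since otherwise its head would be marked as well. Its right-hand side is therefore $-\infty$ in (7) and $+\infty$ in (8).

So the feasible solutions are the stable boxes whose finite endpoints are exactly the marked ones. By Thm. 3.1 they all lie in $X^*$, which settles the empty case.

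Let $X^*$ be nonempty. It is stable, so its marked endpoints are finite, by induction on the order of marking. An unmarked endpoint is infinite in every $X^t$, by induction on $t$, because every inequality with that head has an unmarked endpoint in its tail. It is therefore infinite in $X^*$. Thus $X^*$ is feasible. Every feasible solution has $Z\subseteq Z^*$, with a strictly smaller objective value unless $Z=Z^*$. □

### 4.3 Reducing the formulation size

The compact program FBBT-LPC of [3, Sect. 4.2] maximizes (5) over the bounded boxes $Z$ such that

$$\varnothing\neq Z\subseteq Z^0\qquad\text{and}\qquad Z_j\subseteq\frac1{a_{ij}}\Big(B^0_i-\sum_{k\ne j}a_{ik}Z_k\Big)\quad\text{whenever }a_{ij}\ne0. \tag{9}$$

The next statement is [3, Prop. 4.3], proved there by Fourier–Motzkin elimination. It also has a direct proof.

**4.4 Proposition**

*A bounded box $Z$ satisfies (9) if and only if $Z\times B$ is feasible in FBBT-LP for some $B$.*

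*Proof.* If $Z\times B$ is stable, then (9) follows from $B\subseteq B^0$.

Conversely, assume (9) and put $B_i=B_i^0\cap\sum_ja_{ij}Z_j$. This interval is bounded and satisfies the $\mathsf{up}$ inclusion. Let $a_{ij}\ne0$ and $\zeta\in Z_j$. By (9), there is $z\in Z$ with $z_j=\zeta$ and $(Az)_i\in B_i^0$, and then $(Az)_i\in B_i$. So $B_i$ is nonempty, and the $\mathsf{down}$ inclusion holds. □

## 5 Conclusion

On linear constraints with continuous variables, the constraints of FBBT-LP say that no update can remove a point from the box. A box with this property survives every iteration, and a nonempty limit has the property itself. These two facts prove the theorem of [3] for nonempty bounded limits. They also settle the empty case and, once the infinite endpoints have been identified, the unbounded case.

## Notes

¹ On $[0,2]$, let $f(s)=(s+1)/2$ for $s>1$ and $f(s)=0$ otherwise. This map is monotone and deflationary. Its iterates from $2$ tend to $1$, but its only fixed point is $0$.

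² Suppose $z\in Z^*$. Each $B_i^t$ is a nonempty intersection of $B_i^0$ with intervals containing $(Az)_i$. It therefore contains the point of $B_i^0$ nearest to $(Az)_i$, and so $B^*\ne\varnothing$.

³ These are (31)–(43) of [3] with the misprints corrected. In (38)–(39), read $a_{ij}z_j$ for $y_{ij}$ and $z_j$ for $z_{ij}$. In (42)–(43), exchange $b_i^L$ and $b_i^U$. The corrected form is the one that (30) of [3] requires and that Sect. 4.2 of [3] uses.

## References

[1] Apt, K.: The essence of constraint propagation. Theoretical Computer Science **221**, 179–210 (1999)

[2] Belotti, P., Cafieri, S., Lee, J., Liberti, L.: Feasibility-based bounds tightening via fixed points. In: Combinatorial Optimization and Applications (COCOA 2010), *LNCS*, vol. 6508, pp. 65–76. Springer (2010)

[3] Belotti, P., Cafieri, S., Lee, J., Liberti, L.: On feasibility based bounds tightening. Optimization Online, preprint 3325 (2012)

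[4] Bordeaux, L., Katsirelos, G., Narodytska, N., Vardi, M.: The complexity of integer bound propagation. Journal of Artificial Intelligence Research **40**, 657–676 (2011)

[5] Cottle, R., Veinott, A.: Polyhedral sets having a least element. Mathematical Programming **3**, 238–249 (1972)

[6] Cousot, P., Cousot, R.: Automatic synthesis of optimal invariant assertions: mathematical foundations. SIGPLAN Notices **12**(8), 1–12 (1977)

[7] Davey, B., Priestley, H.: Introduction to Lattices and Order, 2nd edn. Cambridge University Press, Cambridge (2002)

[8] Davis, E.: Constraint propagation with interval labels. Artificial Intelligence **32**, 281–331 (1987)

[9] Khachiyan, L.: A polynomial algorithm in linear programming. Doklady Akademii Nauk SSSR **244**, 1093–1096 (1979)

[10] Monniaux, D., Seidl, H.: Max-policy iteration, revisited. arXiv:2606.10717 (2026)

[11] Puranik, Y., Sahinidis, N.: Domain reduction techniques for global NLP and MINLP optimization. Constraints **22**, 338–376 (2017)

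[12] Savelsbergh, M.: Preprocessing and probing techniques for mixed integer programming problems. ORSA Journal on Computing **6**(4), 445–454 (1994)

[13] Sofranac, B., Gleixner, A., Pokutta, S.: An algorithm-independent measure of progress for linear constraint propagation. arXiv:2106.07573 (2021)
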